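\documentclass[acmsmall,screen,nonacm]{acmart}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Reversing One Queue: A Short Proof of the MLPT Mean Response Time Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Preempting an inference request becomes more expensive as its cache grows. Ni and Tripathi control this cost with the Multi-Level-Priority-Threshold (MLPT) policy, and their main theorem gives its mean response time. Their proof, like the standard analyses of multi-level queues, evaluates the backlog that an arriving job finds ahead of it. We give a proof that omits this step. Serving one level in reverse order leaves the mean delay there unchanged, and makes a job wait for exactly the same backlog at two consecutive levels. The backlog cancels, and the resulting recursion telescopes. The proof covers any number of levels, finite or infinite, and assumes only that the effective load is below one.
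\end{abstract}

\maketitle

\section{Introduction}
A server running transformer inference cannot tell short requests from long ones on arrival. It can protect the short ones by interrupting requests that have already run for a while, but it must then pay to restore their caches. Ni and Tripathi \cite{NT} model this tradeoff with the $M/G^g/1^C_\beta$ queue. Their MLPT policy interrupts a job only at multiples of a quantum $\theta$, and moves it down one priority level each time. Their exact formula for the mean response time \cite[Theorem~4.5]{NT} is the basis for choosing $\theta$.

A job is delayed by \emph{new} jobs, which arrive after it, and by \emph{old} jobs, which it finds in the system. New jobs form a Poisson stream and are easy to handle. Old jobs are the difficult part, since they are partly served and are spread over the levels in a way that depends on the policy. Ni and Tripathi treat them by merging the first $j$ levels into an auxiliary queue. They subtract, level by level, the residual work that an arrival can bypass, and then solve a fixed-point equation for the wait in that queue.

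This calculation can be avoided. Suppose that level $j+1$ serves its newest job first. Once a job has started service at level $j$, no old job can get ahead of it before it starts service at level $j+1$. The two starting times therefore contain the same old work, and we can compare them without knowing how much that is.

\subsection{Contributions}
We turn this observation into a self-contained proof of \cite[Theorem~4.5]{NT}. Let $t_j$ be the mean time from arrival to the start of service at level $j$. Let $\rho_j$ be the load of the first $j$ levels, and let $q_j$ be the length of a full quantum at level $j$, overhead included. We show that
\[
(1-\rho_{j+1})\,t_{j+1}=(1-\rho_{j-1})\,t_j+q_j ,
\]
which telescopes after multiplication by $1-\rho_j$.

The evaluation of the backlog is thus replaced by a relabeling of jobs. The proof needs no merged queue, correction term, workload equation, vacation decomposition or transform. The only feature of the stationary state that it evaluates is the mean remainder of the quantum in progress. It also gives a formula that remains valid for some heavy-tailed workloads on which the original expression reads $\infty-\infty$ (Corollary~\ref{cor:finite}).

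\subsection{Related Work}
\textbf{Multi-Level Feedback Queues.} If each overhead is counted as part of the next quantum, MLPT is a feedback queue of a classical kind, and we claim novelty for the proof rather than the formula. Schrage \cite{Schrage} obtained transforms and moments of the response time in such queues, and Coffman and Kleinrock \cite{CK} treated the Markovian case. The merging argument in \cite{NT} follows Wolff \cite{Wolff70}. Cobham's mean-value method \cite{Cobham}, extended to feedback by Simon \cite{Simon}, instead expresses the backlog through the unknown mean delays and solves the resulting linear system.

\noindent\textbf{Age-Based Scheduling and Overhead.} The SOAP analysis of Scully, Harchol-Balter and Scheller-Wolf \cite{SOAP} covers a much wider class of policies, with either first-come first-served (FCFS) or last-come first-served (LCFS) tie-breaking. It evaluates the old work through a transformation to a queue with vacations. We borrow the terms ``old'' and ``new'' from that paper. Overhead is studied for checkpoints in \cite{SH} and for class-based priorities in \cite{RPS}.

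\noindent\textbf{Changing the Order of Service.} It is classical that reordering statistically identical waiting jobs preserves their mean wait \cite{Kingman}. Passing to LCFS to simplify an analysis is also a known device, used for example by Fuhrmann and Cooper \cite{FC}. With a single level, our argument is the familiar LCFS derivation of the Pollaczek--Khinchine mean. The step that we have not seen elsewhere is to reverse one level of a feedback queue so that the old work cancels against that of the preceding level.

\section{System Model}
Jobs arrive at a single server in a Poisson stream of rate $\lambda$. Their service times, excluding overhead, are i.i.d.\ copies of a positive random variable $S$, independent of the arrival times. We write $\overline F_S(x)=\Pr(S>x)$.

In the $M/G^g/1^C_\beta$ queue, a job of intrinsic size $L$ slows to rate $\beta$ after $\ell_C$ units of work, so $S=L+(1/\beta-1)(L-\ell_C)^+$. Resuming it after its $r$th preemption costs $c_r=\gamma g(r\theta)$, where $g$ is the memory footprint. As in the analysis in \cite{NT}, quanta are measured on the scale of $S$. Our proof allows any law for $S$ and any constants $c_r\ge0$. We set $c_0=0$.

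\subsection{Levels and Turns}
Fix $\theta>0$ and $k\in\{1,2,\ldots\}\cup\{\infty\}$. MLPT-$(\theta,k)$ keeps $k$ FCFS queues $Q_1,Q_2,\ldots$, and arrivals join $Q_1$. Whenever the server is free, it selects a job from the nonempty queue $Q_i$ of smallest index and gives it an uninterrupted \emph{turn}. The turn consists of the overhead $c_{i-1}$ followed by up to $\theta$ units of service, or by all remaining service if $i=k$. An unfinished job then joins $Q_{i+1}$. The overhead is charged even if no other job is present. We discard any levels that are reached with probability zero.

A job takes $N=\min\{\lceil S/\theta\rceil,k\}$ turns, and we put $p_j=\Pr(N=j)$. Let $Y_i$ be the length of its $i$th turn, with $Y_i=0$ for $i>N$. Every turn but the last has a fixed length:
\begin{equation}\label{eq:full}
Y_i=q_i:=\theta+c_{i-1}\qquad\text{if }N>i.
\end{equation}
The effective service time, denoted $S_k^{\mathrm{eff}}$ in \cite{NT}, is $Z=\sum_iY_i=S+\sum_{r<N}c_r$. Define
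\[
a_j=\sum_{i=1}^j q_i,\qquad X_j=\sum_{i=1}^jY_i,\qquad
\rho_j=\lambda\E[X_j],\qquad \rho=\lambda\E[Z],
\]
so that $a_0=X_0=\rho_0=0$.

\subsection{Steady State}\label{sec:steady}
Assume $\rho<1$. Each job brings work $Z$ whatever the order of service. The busy periods are therefore those of a stable $M/G/1$ queue, and the system regenerates whenever it empties. Poisson arrivals see time averages (PASTA \cite{Wolff82}), so a long-run average over jobs is an expectation for a \emph{tagged} job that enters the stationary system at time $0$. The state it finds, its own size, and the later arrivals are mutually independent.

A turn of length $y$ contributes $y^2/2$ to the time integral of the remainder of the turn in progress. Hence the mean remainder found by the tagged job, counted as zero if the server is idle, is
\begin{equation}\label{eq:R}
R=\frac{\lambda}{2}\sum_i\E[Y_i^2].
\end{equation}
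Here and below, means may be infinite.

Let $t_j$ be the mean time from arrival to the start of turn $j$, among jobs with $N\ge j$. Until that turn starts, the system evolves in the same way for every size $S>(j-1)\theta$ of the tagged job. So $t_j$ is unchanged if we condition further on $N=j$ or on $N>j$. In particular, a job with $N=j$ has mean total waiting time $d_j=t_j-a_{j-1}$.

\section{Mean Response Time by Reversing One Level}
We begin with two classical facts, proved here for completeness. Let $A_i(s)$ be the sum of $X_i$ over the jobs that arrive in $(0,s]$.

\begin{lemma}[Mean length of a busy period]\label{lem:busy}
Let $W\ge0$ be independent of the jobs arriving after time $0$, and let $\tau$ be the first $s\ge0$ with $s=W+A_i(s)$. Then $(1-\rho_i)\E[\tau]=\E[W]$.
\end{lemma}
\begin{proof}
Since $\tau\ge W$, we may assume $\E[W]<\infty$. Wald's identity gives $\E[A_i(\sigma)]=\rho_i\E[\sigma]$ for every stopping time $\sigma$ of finite mean. We have $s\le W+A_i(s)$ up to time $\tau$, so $(1-\rho_i)\E[\min\{\tau,n\}]\le\E[W]$ for every $n$. Thus $\E[\tau]<\infty$, and we take expectations in $\tau=W+A_i(\tau)$.
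\end{proof}

To \emph{reverse} a queue is to select from it the job that entered the system most recently. The priorities between levels stay the same, and turns are still uninterrupted.

\begin{lemma}[Reversal preserves the means]\label{lem:reverse}
For $0\le j<k$, reversing $Q_{j+1}$ does not change $t_1,\ldots,t_{j+1}$.
\end{lemma}
\begin{proof}
All that has been revealed about the size of a job waiting in $Q_{j+1}$ is that $S>j\theta$. Under either order, we may therefore draw its size when it is selected, giving the $n$th job selected from $Q_{j+1}$ the $n$th term of one i.i.d.\ sequence with the law of $S$ given $S>j\theta$. Keep all other randomness the same. The two systems then perform the same turns at the same times, and only the names of the jobs taking turns beyond level $j$ are permuted. For each $i\le j+1$, every busy period thus has the same starting times of level-$i$ turns and the same arrival times of jobs with $N\ge i$. The sum of the former minus the sum of the latter is unchanged, and hence so is $t_i$.
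\end{proof}

The next lemma is the main step.

\begin{lemma}[Consecutive levels]\label{lem:step}
We have $(1-\rho_1)t_1=R$ and
\begin{equation}\label{eq:step}
(1-\rho_{j+1})\,t_{j+1}=(1-\rho_{j-1})\,t_j+q_j,\qquad 1\le j<k.
\end{equation}
\end{lemma}
\begin{proof}
Fix $0\le j<k$. By Lemma~\ref{lem:reverse}, we may reverse $Q_{j+1}$. Tag a job with $N>j$. Let $V$ be the remainder of the turn in progress at its arrival, plus the lengths of all turns at levels $1,\ldots,j$ that old jobs have yet to begin. From time $0$ until the tagged job starts turn $j$, or turn $j+1$, the server does exactly the following work.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & old jobs & tagged job & each new job so far\\
\midrule
before turn $j$ (if $j\ge1$) & $V$ & $a_{j-1}$ & $X_{j-1}$\\
before turn $j+1$ & $V$ & $a_j$ & $X_{j+1}$\\
\bottomrule
\end{tabular}
\end{center}
For the first row, jobs pass through the FCFS levels $1,\ldots,j$ in order of arrival. The tagged job is therefore selected from $Q_j$ after every old job that needs this level and before every new one. At that moment $Q_1,\ldots,Q_{j-1}$ are empty, and no turn beyond level $j$ has begun since time $0$.

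For the second row, no old job can begin a turn beyond level $j$, because the tagged job is always either in a queue of higher priority or ahead of it in the reversed queue. No new job can begin a turn beyond level $j+1$. When the tagged job is selected from $Q_{j+1}$, the queues $Q_1,\ldots,Q_j$ are empty and no new job remains in $Q_{j+1}$.

In both rows the server never idles, and the tagged turn starts as soon as the listed work runs out. Since $V$ is independent of the new jobs, Lemma~\ref{lem:busy} gives
\begin{align*}
(1-\rho_{j-1})\,t_j&=\E[V]+a_{j-1}\qquad(j\ge1),\\
(1-\rho_{j+1})\,t_{j+1}&=\E[V]+a_j .
\end{align*}
As $a_j=a_{j-1}+q_j$, this proves \eqref{eq:step}. For $j=0$, $V$ is just the remainder of the turn in progress, and the second equation reads $(1-\rho_1)t_1=R$.
\end{proof}

We now solve the recursion. To state the answer in the form used in \cite{NT} as well, put $v_{r+1}=\E[Z-a_r\mid S>r\theta]$ for $1\le r<k$, and
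\begin{equation}\label{eq:O}
O_j=\lambda\overline F_S(j\theta)\,a_jv_{j+1}
+\lambda\sum_{j<r<k}\overline F_S(r\theta)\,q_rv_{r+1},\qquad 1\le j<k.
\end{equation}
For finite $k$, no work lies beyond the last level and $O_k=0$.

\begin{theorem}[Mean response time under MLPT]\label{thm:main}
If $\rho<1$, the response time $T$ under MLPT-$(\theta,k)$ satisfies
\begin{equation}\label{eq:main}
\E[T]=\E[Z]+\sum_{j=1}^kp_jd_j,\qquad
d_j=\frac{R+\sum_{i=1}^{j-1}(1-\rho_i)q_i}{(1-\rho_{j-1})(1-\rho_j)}-a_{j-1}.
\end{equation}
Equivalently,
\begin{equation}\label{eq:NT}
d_j=\frac{D_j+\rho_{j-1}a_{j-1}}{1-\rho_{j-1}},\qquad
D_j=\frac{\frac{\lambda}{2}\E[Z^2]-O_j}{1-\rho_j},
\end{equation}
whenever the numerator of $D_j$ is not $\infty-\infty$. This includes all cases with $k<\infty$ or $\E[Z^2]<\infty$.
\end{theorem}
\begin{proof}
Let $u_j=(1-\rho_{j-1})(1-\rho_j)t_j$. Lemma~\ref{lem:step} says that $u_1=R$ and $u_{j+1}=u_j+(1-\rho_j)q_j$. Summing gives the expression for $d_j=t_j-a_{j-1}$ in \eqref{eq:main}. The response time is $Z$ plus the waiting time, so \eqref{eq:main} is proved.

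The passage to \eqref{eq:NT} is algebra. By \eqref{eq:full}, $Z^2=\sum_iY_i^2+2\sum_{1\le i<k}q_i(Z-X_i)$. Also $\lambda\overline F_S(r\theta)v_{r+1}=\lambda\E[Z-X_r]=\rho-\rho_r$ for $1\le r<k$. Hence
\begin{equation}\label{eq:square}
\frac{\lambda}{2}\E[Z^2]=R+\sum_{1\le i<k}q_i(\rho-\rho_i)
=O_j+R+\sum_{i=1}^{j-1}q_i(\rho_j-\rho_i).
\end{equation}
If $O_j=\infty$, then $k=\infty$ and $\E[Z^2]=\infty$, which is the excluded case. Otherwise, subtract $O_j$ and add $(1-\rho_j)a_{j-1}$ to get $(1-\rho_j)(D_j+a_{j-1})=u_j$. So $t_j=(D_j+a_{j-1})/(1-\rho_{j-1})$, which is \eqref{eq:NT}.
\end{proof}

With $d_j$ written as in \eqref{eq:NT}, this is exactly \cite[Theorem~4.5]{NT}, where $D_j$, $O_j$ and $\rho_j$ are called $d_J$, $O_J$ and $\lambda b_J$. The form \eqref{eq:main} involves the second moments of single turns rather than of whole jobs. This matters when there are infinitely many levels.

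\begin{corollary}[Finiteness of the mean response time]\label{cor:finite}
Let $\rho<1$. Then $\E[T]<\infty$ if and only if $R<\infty$. If $k=\infty$ and $c_r=\gamma r\theta$ with $\gamma>0$, this holds if and only if $\E[S^3]<\infty$, whereas $\E[Z^2]<\infty$ if and only if $\E[S^4]<\infty$.
\end{corollary}
\begin{proof}
By \eqref{eq:main}, $R\le t_j\le(R+a_{j-1})/(1-\rho)^2$. Since $\sum_jp_ja_{j-1}\le\E[Z]<\infty$, the first claim follows. In the linear case, $\gamma(i-1)\theta\le Y_i\le\gamma(i-1)\theta+\theta$ for $i\le N=\lceil S/\theta\rceil$. Thus, for large $S$, $\sum_iY_i^2$ is of order $S^3$ and $Z$ is of order $S^2$.
\end{proof}

For example, take $k=\infty$, linear costs, $\rho<1$, and a service time with finite third but infinite fourth moment. By \eqref{eq:square}, both terms in the numerator of $D_j$ are infinite, while \eqref{eq:main} gives the finite mean response time.

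\section{Conclusion}
We derived the mean response time of MLPT by comparing the starts of two consecutive turns of one job. After one level is reversed, both are ends of busy periods that contain the same old work, so that work never has to be evaluated. The argument relies on each overhead being determined by the job's own progress. It does not cover the variant in \cite{NT} that charges overhead only when another job takes over the server, since the length of a turn then depends on the state of the queue.

\end{document}
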